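# Higher-Order Allan Variance for Atomic Clocks of Infinite Order: Limits of Stationarization and Noise Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard atomic clock model when its order may be infinite. The clock reading deviation then consists of a drift and of independent $m$-fold integrated Wiener processes with amplitudes $q_m$. We assume that $q_0>0$, that the variance is finite at all times, and that the initial values are $O(q_m)$. Let $R=\limsup q_m^{1/m}$ and let $\tau$ be the sampling period. Three thresholds are established. First, as the difference order grows, the higher-order Allan variance has an explicit time-independent limit if $\tau R<\log 3$, and is unbounded if $\tau R>\log 3$. Second, one sampled record determines all amplitudes if $\tau R<\pi$, and none of them if $\tau\liminf q_m^{1/m}>\pi$. Third, one continuous record determines $q_k$, $k\ge1$, if and only if $\sum_j\kappa_j^{-4k}=\infty$, where $\kappa_j$ is an explicit regularization of $q_j^{1/j}$. The proof includes a formula for the Fisher information about $q_k^2$ in a finite record, valid up to a factor that depends only on $k$.

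## 1. Introduction

The time error of an atomic clock is commonly modeled by a chain of integrators, each driven by its own white noise [2]. The number $n$ of integrators is the order of the clock. Since the time error is not stationary, the noise amplitudes are estimated from its differences, through the Allan variance and related structure functions [3], [4]. Recent identification methods for clock ensembles also work with a model of fixed finite order [5], [6].

Ishizaki, Ichimura, Kawaguchi, Yano and Hanado [1] analyzed this procedure for every finite order. They computed the Allan variance based on $N$th differences and showed that it is independent of time exactly when $N\ge n$. They argued that rational estimation requires such stationarization. They also observed numerically that the coefficients of the higher noises decay exponentially.

The order, however, is a modeling choice, and the chain of integrators need not end. This raises the question studied here: **which noise amplitudes can be measured from one record when the order is infinite?** No difference of finite order is then stationary, so the usual ergodic argument is unavailable.

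Our first contribution concerns what happens when one simply keeps differencing, as in the variate difference method [7]. Put $R=\limsup q_m^{1/m}$. Theorem 1 shows that the higher-order Allan variance converges to a time-independent limit if $\tau R<\log3$, and is unbounded if $\tau R>\log3$. This result and all later ones are proved under the assumptions of Definition 1.

Our second contribution is that the binomial weights, which are singled out in [1] at finite order, are not the best ones at infinite order. By Theorem 2, other weights recover every amplitude as long as $\tau R<\pi$. If $q_m^{1/m}$ converges and $\tau R>\pi$, no method recovers any amplitude. Both constants have deterministic forerunners in the theory of functions of exponential type, namely the estimates for Newton series and Carlson's theorem [8, Ch. 9]. We adapt those ideas to the random setting.

Our third and main contribution concerns a continuous record, and covers $R=\infty$. Theorem 3 determines the Fisher information about $q_k^2$ on $[0,T]$ up to a factor depending only on $k$. The factor is therefore uniform in the order, the amplitudes and $T$. Theorem 4 gives a necessary and sufficient condition for recovering $q_k$, with no regularity assumption on the sequence $(q_m)$. A single estimator, built from overlapping differences of growing order, succeeds whenever recovery is possible. The condition resembles the Denjoy–Carleman criterion for quasi-analyticity [9], although that theorem is not used.

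The closest statistical results that we know concern Gaussian fields on a bounded domain of $\mathbb R^d$. Anderes [10] showed that a covariance term whose exponent exceeds the leading irregular one by $2k$ can be estimated if $4k<d$. His estimator cancels the leading term between two quadratic variations, an idea that we also use. In that work the dimension sets the threshold, and differences of fixed order suffice. Here the domain is an unbounded time axis, and the threshold is created by infinitely many smoother noises, which hide more and more frequencies as time passes.

Section 2 introduces the model. Section 3 treats a fixed sampling period. Section 4 treats a continuous record and ends with examples. Section 5 lists what remains open.

**Notation.** The norm of $L^2[0,\infty)$ is $\|\cdot\|$, and that of $L^2(E)$ is $\|\cdot\|_E$. We write $\mathrm i=\sqrt{-1}$ and $x_+=\max(x,0)$. The $m$th Taylor coefficient of $F$ is $[\zeta^m]F$. The difference operator is $\triangle_\tau f(t)=f(t+\tau)-f(t)$. Positive constants $c,C$ may change from line to line, and may depend on the clock unless stated otherwise. The symbol $\asymp$ denotes equality up to such constants.

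## 2. Description of Infinite-Order Clock Models

### 2.1 Continuous-Time Models

Let $W_0,W_1,\dots$ be independent standard Wiener processes. We consider

$$
y(t)=\sum_{m\ge0}c_m\frac{t^m}{m!}+\sum_{m\ge0}q_m\int_0^t\frac{(t-u)^m}{m!}\,dW_m(u),\qquad t\ge0. \tag{1}
$$

Our indices are one less than those of [1]. Thus $q_0$ is the amplitude of white frequency noise, and $q_1$ that of random-walk frequency noise.

**Definition 1.** A *clock* is a process (1) with $q_0>0$, $q_m\ge0$ and $q_m^{1/m}=o(m)$, whose deterministic initial values satisfy $|c_m|\le Bq_m$ for some $B$ and all large $m$.

A clock of order $n$ has $q_m=c_m=0$ for $m\ge n$. The condition $q_m^{1/m}=o(m)$ says exactly that

$$
\operatorname{Var}y(t)=\sum_{m\ge0}\frac{q_m^2\,t^{2m+1}}{(m!)^2(2m+1)} \tag{2}
$$

is finite for all $t$.

A *test function* is a compactly supported $f\in L^2[0,\infty)$. Put $Uf(u):=\int_u^\infty f(s)\,ds$. Then

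$$
y[f]:=\int f\,dy=\sum_{m\ge1}c_mU^mf(0)+\sum_{m\ge0}q_m\int_0^\infty U^mf\,dW_m, \tag{3}
$$

and the variance of $y[f]$ is

$$
Q(f):=\sum_{m\ge0}q_m^2\|U^mf\|^2 .
$$

If $f$ is supported in $[0,\ell]$ and $m\ge1$, the Young and Cauchy–Schwarz inequalities give

$$
\|U^mf\|\le\frac{\ell^m}{m!}\|f\|,\qquad |U^mf(0)|\le\frac{\ell^{m-1/2}}{(m-1)!}\|f\|. \tag{4}
$$

We also use the transform $\hat f(\zeta):=\int_0^\infty f(u)e^{\zeta u}du$. Expanding the exponential yields

$$
\widehat{U^mf}(\zeta)=\sum_{j\ge0}\zeta^jU^{m+j+1}f(0)=\zeta^{-m}\Bigl(\hat f(\zeta)-\sum_{j<m}\zeta^jU^{j+1}f(0)\Bigr). \tag{5}
$$

### 2.2 Information in a Record

A record corresponds to a linear space $\mathcal V$ of real test functions. For the samples $y(0),y(\tau),\dots$, it is the space of step functions on the grid $\tau\mathbb N$. For continuous observation up to time $T$, it is $L^2[0,T]$. Given $k\ge0$, define

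$$
\lambda_j(\mathcal V):=\sup_{\substack{E\subset\mathcal V\\ \dim E=j}}\ \min_{0\ne f\in E}\frac{\|U^kf\|^2}{Q(f)},\qquad I_k(\mathcal V):=\frac12\sum_{j\ge1}\lambda_j(\mathcal V)^2 .
$$

If $\|U^kf\|^2\le\Lambda Q(f)$ on a subspace of codimension less than $j$, then $\lambda_j\le\Lambda$.

Suppose that $\mathcal V$ is finite-dimensional, and diagonalize the two quadratic forms together. Raising $q_k^2$ by $\delta$ then changes the variances of independent Gaussian coordinates from $1$ to $1+\delta\lambda_j$. Hence $I_k(\mathcal V)$ is the Fisher information about $q_k^2$ when the other parameters are known. For general $\mathcal V$, it is the supremum of this information over finite-dimensional subspaces.

**Definition 2.** The amplitude $q_k$ is *recoverable* on a class of clocks if one measurable function of the record equals $q_k$ almost surely for every clock in the class.

If two clocks with different $q_k$ give the record equivalent (mutually absolutely continuous) laws, then $q_k$ is not recoverable even on that pair.

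**Lemma 1.** If $I_k(\mathcal V)<\infty$, then increasing $q_k$ replaces the law of $(y[f])_{f\in\mathcal V}$ by an equivalent one.

*Proof.* On a finite-dimensional subspace, the symmetrized Kullback–Leibler divergence is
$$\frac12\sum_j\frac{\delta^2\lambda_j^2}{1+\delta\lambda_j}\le\delta^2I_k(\mathcal V).$$
By Hájek's theorem [11], two Gaussian laws are equivalent when these finite-dimensional divergences are bounded. ∎

The hypotheses under which we apply Lemma 1 are unaffected by changing finitely many amplitudes. Two clocks that differ in this way can therefore be compared with their coordinatewise maximum, raising one amplitude at a time.

## 3. Stationarization at a Fixed Sampling Period

### 3.1 Formulation

The higher-order Allan variance of [1] is

$$
\sigma_N^2(\tau;t):=\frac{\mathbb E[(\triangle_\tau^Ny(t))^2]}{r_0^{(N)}\tau^2},\qquad r_0^{(N)}=\binom{2N-2}{N-1}\asymp\frac{4^N}{\sqrt N}.
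$$

We have $\triangle^N_\tau y(t)=y[d]$ for a step function $d=d_{N,\tau,t}$ supported in $[t,t+N\tau]$. It satisfies $\zeta\hat d(\zeta)=e^{t\zeta}(e^{\tau\zeta}-1)^N$, so (5) gives

$$
U^md(0)=[\zeta^m]\,e^{t\zeta}(e^{\tau\zeta}-1)^N,\qquad m\ge1. \tag{6}
$$

This vanishes for $m<N$. By (5) and Plancherel's theorem, for $0\le m<N$,

$$
\|U^md\|^2=r_m^{(N)}\tau^{2m+1},\qquad r_m^{(N)}:=\frac1{2\pi}\int_{\mathbb R}\frac{(2\sin(\xi/2))^{2N}}{\xi^{2m+2}}\,d\xi. \tag{7}
$$

The ratios $r_m^{(N)}/r_0^{(N)}$ are the coefficients tabulated in [1]. For $m\ge N$, writing a difference as the integral of a derivative gives

$$
U^md(u)=\int_{[0,\tau]^N}\frac{(t+x_1+\dots+x_N-u)_+^{m-N}}{(m-N)!}\,dx . \tag{8}
$$

The norm of (8) tends to infinity with $t$. Hence, if infinitely many $q_m$ are nonzero, every $\sigma_N^2$ depends on time. We put $R:=\limsup q_m^{1/m}\in[0,\infty]$ and let $N$ grow.

### 3.2 Analysis of Binomial Weights

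**Theorem 1.** Consider a clock, and let $\tau>0$ and $t\ge0$. If $\tau R<\log3$, then

$$
\lim_{N\to\infty}\sigma_N^2(\tau;t)=\sum_{m\ge0}\beta_mq_m^2\tau^{2m-1},\qquad \beta_m:=8\sum_{j=1,3,5,\dots}(\pi j)^{-2m-2}. \tag{9}
$$

If $\tau R>\log3$, then $\sup_N\sigma_N^2(\tau;t)=\infty$.

*Proof.* Suppose first that $\tau R<\log 3$. Folding the integral in (7) onto $(0,2\pi)$ replaces $\xi^{-2m-2}$ by
$$g_m(\xi):=\sum_{j\in\mathbb Z}(\xi+2\pi j)^{-2m-2}.$$
As $N\to\infty$, the integrand concentrates at $\pi$. Therefore $r_m^{(N)}/r_0^{(N)}\to g_m(\pi)/g_0(\pi)=\beta_m$. Since $|2\sin(\xi/2)|\le|\xi|$, we also have

$$
\frac{r_m^{(N)}}{r_0^{(N)}}\le\frac{r_0^{(N-m)}}{r_0^{(N)}}\le C4^{-m}\sqrt{m+1},\qquad m<N.
$$

As $\tau R<2$, dominated convergence shows that the noises with $m<N$ contribute the limit (9).

Choose $\rho>R$ with $\tau\rho<\log3$, so that $q_m+|c_m|\le C\rho^m$. For $m\ge N$, (8) gives $0\le U^md\le U^md(0)$. By (6), the mean of $y[d]$ and the standard deviation of its remaining noises are bounded in modulus by

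$$
C\sqrt{1+t+N\tau}\;e^{t\rho}(e^{\tau\rho}-1)^N .
$$

This is negligible against $(r_0^{(N)})^{1/2}$, because $e^{\tau\rho}-1<2$. Thus (9) holds.

Conversely, suppose that $\sigma_N^2(\tau;t)$ is bounded in $N$. For all $m\ge0$ and $N\ge1$, (6) and the Cauchy–Schwarz inequality give

$$
q_m[\zeta^{m+1}](e^{\tau\zeta}-1)^N\le q_mU^{m+1}d(0)\le\sqrt{t+N\tau}\;q_m\|U^md\|\le C\sqrt N\,2^N .
$$

Multiply by $w^{-N}$, where $w>2$, and sum over $N$. We obtain

$$
\sup_m\ q_m\,[\zeta^{m+1}]\frac{w}{w+1-e^{\tau\zeta}}<\infty .
$$

This function has a unique singularity of least modulus, the simple pole $\tau^{-1}\log(w+1)$. Its coefficients are therefore asymptotic to a positive multiple of $(\tau/\log(w+1))^m$. It follows that $\tau R\le\log(w+1)$, and we let $w\downarrow2$. ∎

The values $\beta_m=1,\frac1{12},\frac1{120},\dots$ are the limits of the columns of the table in [1]. Since $\beta_m\asymp\pi^{-2m}$, the series (9) converges for all $\tau R<\pi$. This suggests that the breakdown at $\log 3$ is caused by the weights.

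### 3.3 Analysis of General Weights

**Theorem 2.** Fix $\tau>0$, and let the record be $(y(j\tau))_{j\ge0}$.

1. Every $q_k$, $k\ge0$, is recoverable on the class of clocks with $\tau R<\pi$.
2. If $\tau\liminf q_m^{1/m}>\pi$, then every clock obtained by changing finitely many amplitudes gives the record an equivalent law.

*Proof.* Rescaling time, we assume $\tau=1$. A step function $f=\sum_jF_j1_{[j,j+1)}$ corresponds to the polynomial $F(z)=\sum_jF_jz^j$, and

$$
\hat f(\zeta)=F(e^\zeta)\,\frac{e^\zeta-1}{\zeta}. \tag{10}
$$

We first prove part 1, allowing complex test functions. Fix $0<\rho<\theta<\pi$, put $\rho'=(\rho+\theta)/2$, and consider clocks with $R<\rho$. Let $\eta(f):=\max_{|\zeta|=\rho'}|\hat f(\zeta)|$. Cauchy's estimate gives $|U^{j+1}f(0)|\le\eta(f)(\rho')^{-j}$. The two expressions in (5) then give, respectively,

$$
|\widehat{U^mf}(\mathrm i\xi)|\le C\eta(f)\rho^{-m}\qquad(|\xi|<\rho),
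$$
$$
|\widehat{U^mf}(\mathrm i\xi)-(\mathrm i\xi)^{-m}\hat f(\mathrm i\xi)|\le C\eta(f)\rho^{-m}|\xi|^{-1}\qquad(|\xi|\ge\rho).
$$

Let $H_mf\in L^2(\mathbb R)$ have the transform $1_{|\xi|\ge\rho}(\mathrm i\xi)^{-m}\hat f(\mathrm i\xi)$. Extend the Wiener processes to $\mathbb R$, and put $\tilde y[f]:=\sum_mq_m\int_{\mathbb R}H_mf\,dW_m$. Since $R<\rho$, these estimates, Plancherel's theorem and (3) imply

$$
\mathbb E|y[f]-\tilde y[f]|^2\le C\eta(f)^2. \tag{11}
$$

For a step function, (10) and folding give

$$
\mathbb E|\tilde y[f]|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|F(e^{\mathrm i\xi})|^2S(\xi)\,d\xi .
$$

Here $S$ is bounded. On $(\rho,\pi)$ it equals $4\sin^2(\xi/2)G(\xi)$, where $G:=\sum_mq_m^2g_m$.

We now choose the weights. The compact set

$$
\mathcal K:=\{|z|\le1\}\cup\{|z|\le e^\pi,\ |\arg z|\le\rho'\}
$$

is star-shaped, so its complement is connected. By Runge's theorem, for each $\nu\ge1$ there is a polynomial $F^{(\nu)}$ that is within $2^{-\nu}$ on $\mathcal K$ of

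$$
\frac{\sqrt{(1+4^{-\nu})^2-1}}{(1+4^{-\nu})e^{\mathrm i\theta}-z}.
$$

Let $f_\nu$ be the corresponding step function. For $|\zeta|=\rho'$, the point $e^\zeta$ lies in the sector in $\mathcal K$, which stays away from the poles. Hence $\eta(f_\nu)\le C2^{-\nu}$. By (11), the variables $X_\nu:=\tilde y[f_\nu]$ satisfy $y[f_\nu]-X_\nu\to0$ almost surely.

On the unit circle, the squared modulus of the rational function is a Poisson kernel concentrating at $\theta$. Therefore $\mathbb E|X_\nu|^2\to S(\theta)$. The $L^4$ and $L^{4/3}$ norms of $F^{(\nu)}$ on the circle are $O(2^{\nu/2})$ and $O(2^{-\nu/2})$. Hölder's inequality gives

$$
|\mathbb EX_\nu\overline{X_{\nu'}}|+|\mathbb EX_\nu X_{\nu'}|\le C2^{-|\nu-\nu'|/2}.
$$

The covariance of $|X_\nu|^2$ and $|X_{\nu'}|^2$ is the sum of the squares of these two moduli. Thus $J^{-1}\sum_{\nu\le J}|X_\nu|^2$ has variance $O(1/J)$. By the Borel–Cantelli lemma,

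$$
\frac1J\sum_{\nu\le J}|y[f_\nu]|^2\to S(\theta)\quad\text{almost surely along }J=1,4,9,\dots
$$

The weights depend only on $\rho$ and $\theta$. We have therefore recovered $G(\theta)$ for all rational $\theta\in(\rho,\pi)$.

The function $G$ is holomorphic in the annulus $\rho<|\xi|<2\pi-\rho$. Its terms with $j\ne0$ are holomorphic in the whole disc $|\xi|<2\pi-\rho$. Hence $q_m^2$ is its Laurent coefficient of $\xi^{-2m-2}$. The map from $(q_m)$ to the recovered values is thus Borel and injective, and it has a Borel inverse by the Lusin–Souslin theorem. This recovers $q_k$ when $R<\rho$. Taking the lower limit along a sequence $\rho\uparrow\pi$ proves part 1.

For part 2, choose $\pi<\rho<\rho'$ and $m_0$ with $q_m\ge(\rho')^m$ for $m\ge m_0$. Then

$$
\|U^mf\|^2\le C(\rho')^{-2m}Q(f)\qquad\text{for all }m\ge0.
$$

For $0<m<m_0$, this uses the standard inequality for intermediate derivatives on a half-line, $\|U^mf\|\le C(\|f\|+\|U^{m_0}f\|)$. Since $|U^{m+1}f(0)|^2\le2\|U^mf\|\|U^{m+1}f\|$, (5) gives $|\hat f(\zeta)|^2\le CQ(f)$ for $|\zeta|\le\rho$.

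This disc contains the segment $\varepsilon+\mathrm i[-\pi,\pi]$, where $\varepsilon=\sqrt{\rho^2-\pi^2}$. By (10), $|F|^2\le CQ(f)$ on the circle $|z|=e^\varepsilon$. Hence $|F_i|\le Ce^{-\varepsilon i}Q(f)^{1/2}$. If $F_i=0$ for $i<j-1$, then (4) gives

$$
\|U^kf\|\le\sum_{i\ge j-1}(i+1)^k|F_i|\le Cj^ke^{-\varepsilon j}Q(f)^{1/2}.
$$

Thus $\lambda_j$ decays exponentially for every $k\ge0$, and Lemma 1 applies. ∎

In the range $\log3<\tau R<\pi$, the higher-order Allan variances are unbounded although the samples determine every amplitude. If $q_m^{1/m}\to\infty$, no fixed sampling period suffices. We therefore turn to continuous observation.

## 4. Noise Identification from a Continuous Record

### 4.1 Definition

The quadratic variation of $y$ always determines $q_0$, so we fix $k\ge1$. Let $\mathcal D_{N,\tau}$ be the span of $d_{N+1,\tau,i\tau}$ for $0\le i<N$. This space has dimension $N$. Its elements are step functions on $[0,2N\tau]$ that are orthogonal to all polynomials of degree less than $N$.

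**Definition 3.** For an orthonormal basis $f_1,\dots,f_N$ of $\mathcal D_{N,\tau}$, put

$$
V_N(\tau):=\frac1N\sum_{i=1}^Ny[f_i]^2 .
$$

The statistic $V_N(\tau)/\tau$ is an overlapping sample Allan variance of order $N+1$, in which the differences have been decorrelated with respect to white frequency noise. The next lemma describes its response to each noise.

**Lemma 2.** Let $m\ge1$, $s_m:=\tau\min(1,N/m)$, and $f\in\mathcal D_{N,\tau}$ with $\|f\|=1$. Then

$$
\|U^mf\|\le(32s_m)^m,\qquad \sqrt\tau\,|U^mf(0)|\le(32s_m)^m .
$$

If $m\le N$, then $U^mf(0)=0$ and $\|U^mf\|\ge(s_m/32)^m$. If $m>N$, this lower bound holds for at least one such $f$.

*Proof.* If $g\in H^1[0,\ell]$ is orthogonal to the polynomials of degree less than $p$, its Legendre expansion gives

$$
p(p+1)\|g\|^2\le\int_0^\ell u(\ell-u)|g'|^2du\le\frac{\ell^2}4\|g'\|^2 .
$$

Let $f$ be any unit vector of $L^2[0,\ell]$ orthogonal to the polynomials of degree less than $N$. For $1\le i\le N$, we have $U^if(0)=0$, and $U^if$ is orthogonal to the polynomials of degree less than $N-i$. The inequality above, or (4) when $i=N$, gives $\|U^if\|\le\ell\|U^{i-1}f\|/(N-i+1)$. Therefore

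$$
\|U^mf\|\le\ell^m\frac{(N-m)!}{N!}\le\Bigl(\frac{e\ell}N\Bigr)^m,\qquad m\le N. \tag{12}
$$

For $m>N$, applying (4) to $U^Nf$ gives

$$
\|U^mf\|\le\frac{\ell^m}{N!\,(m-N)!}\le\Bigl(\frac{2e\ell}m\Bigr)^m,\qquad |U^mf(0)|\le\frac m{\sqrt\ell}\Bigl(\frac{2e\ell}m\Bigr)^m .
$$

Taking $\ell=2N\tau$ proves the upper bounds.

By the rescaled form of (10), a step function on the grid $\tau\mathbb N$ has at least the fraction $4/\pi^2$ of its energy at frequencies $|\xi|\le\pi/\tau$. For $m\le N$, (5) therefore gives $\|U^mf\|\ge(2/\pi)(\tau/\pi)^m\ge(\tau/32)^m$.

For $m>N$, take $d=d_{N+1,\tau,0}$, which has $\|d\|\le2^N\sqrt\tau$. On half of the cube in (8), the sum of the coordinates is at least $(N+1)\tau/2$. Hence, for $0\le u\le N\tau/4$,

$$
U^md(u)\ge\frac{\tau^{N+1}}2\,\frac{(N\tau/4)^{m-N-1}}{(m-N-1)!}\ge\frac12\Bigl(\frac{s_m}4\Bigr)^m .
$$

It follows that $\|U^md\|/\|d\|\ge2^{-N-2}(s_m/4)^m\ge(s_m/32)^m$. ∎

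### 4.2 Analytical Expression of the Information

The following inequality shows how a smooth noise hides a rougher one after a delay proportional to its order. Its constants do not grow with that order. The proof uses the binomial construction of maximally flat filters [12].

**Lemma 3.** For $0\le l<k\le m$, $\omega>0$ and every test function $f$,

$$
\|U^kf\|_{[8m/\omega,\infty)}\le\omega^{m-k}\|U^mf\|+(3/\omega)^{k-l}\|U^lf\| .
$$

*Proof.* By scaling, assume $\omega=1$. Put

$$
b(\xi):=\Bigl(\frac{\sin2\xi}{2\xi}\Bigr)^2,\qquad \phi:=\sum_{i=m}^{2m}\binom{2m}ib^i(1-b)^{2m-i}.
$$

The function $\phi$ is entire of exponential type at most $8m$. On the real line, $0\le b\le1$, $4b\le\xi^{-2}$ and $4(1-b)\le9\xi^2$. Since $\phi\le(4b)^m$ and $1-\phi\le(4(1-b))^m$, we obtain

$$
0\le\phi\le\min(1,|\xi|^{-2m}),\qquad 0\le1-\phi\le\min(1,|3\xi|^{2m}).
$$

Thus $\Phi_1:=(\mathrm i\xi)^{m-k}\phi$ and $\Phi_2:=(1-\phi)/(\mathrm i\xi)^{k-l}$ are entire of type at most $8m$. They are bounded on $\mathbb R$ by $1$ and $3^{k-l}$, respectively. By the Paley–Wiener–Schwartz theorem, they are the transforms of distributions $\alpha_1,\alpha_2$ supported in $[-8m,8m]$.

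Multiplication by $\mathrm i\xi$ corresponds to $-d/du$. The identity $(\mathrm i\xi)^{m-k}=\Phi_1+\Phi_2\,(\mathrm i\xi)^{m-l}$, applied to $U^mf$, therefore gives

$$
U^kf=\alpha_1*U^mf+\alpha_2*U^lf\qquad\text{on }(8m,\infty).
$$

Only values on $(0,\infty)$ enter the right side. Extending $U^mf$ and $U^lf$ by zero and applying Plancherel's theorem finishes the proof. ∎

To state the information formula, collect the noises below level $k$ in the polynomial

$$
P(\xi):=\sum_{l<k}q_l^2\,\xi^{2(k-l)} .
$$

It increases from $0$ to $\infty$, and $P(A\xi)\le A^{2k}P(\xi)$ for $A\ge1$. For $m\ge k$, define $\omega_m\ge0$ by

$$
q_m^2=\omega_m^{2(m-k)}P(\omega_m). \tag{13}
$$

When $q_m>0$, this is the frequency at which the $m$th noise has the same power as the first $k$ noises together. Finally, put

$$
\Omega_j:=\max_{m\ge k}\ \omega_m\min(1,j/m).
$$

The maximum exists because $\omega_m\le(q_m/q_0)^{1/m}=o(m)$.

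**Theorem 3.** Let $k\ge1$ and $\xi_j:=\max(j/T,\Omega_j)$. For every clock, every $T>0$ and every $j\ge1$,

$$
\lambda_j(L^2[0,T])\asymp\frac1{P(\xi_j)},\qquad\text{and hence}\qquad I_k(L^2[0,T])\asymp\sum_{j\ge1}\frac1{P(\xi_j)^2}.
$$

The implied constants depend only on $k$.

*Proof.* Write $\xi=\xi_j$. All constants in this proof depend only on $k$.

For the upper bound, we first show that every $f\in L^2[0,T]$ satisfies

$$
P(\xi)\,\|U^kf\|^2_{[8j/\xi,\infty)}\le CQ(f). \tag{14}
$$

If $\xi=j/T$, the left side is zero. Otherwise $\xi=\omega_m\min(1,j/m)$ for some $m\ge k$, so that $\omega_m\ge\xi$ and $m/\omega_m\le j/\xi$. Choose $l<k$ with $P(\omega_m)\le kq_l^2\omega_m^{2(k-l)}$. Lemma 3 and (13) give

$$
P(\omega_m)^{1/2}\|U^kf\|_{[8m/\omega_m,\infty)}\le q_m\|U^mf\|+3^k\sqrt k\,q_l\|U^lf\|,
$$

which implies (14).

Suppose that $j>k$. Divide $[0,8j/\xi]$ into $\lfloor(j-1)/k\rfloor$ equal intervals. Their length $h$ is at most $16k/\xi$. Require $Uf,\dots,U^kf$ to vanish at the right endpoint of each interval. These are fewer than $j$ linear conditions. On each interval $E$, they imply $\|U^kf\|_E\le h^{k-l}\|U^lf\|_E$ for all $l<k$. Therefore

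$$
P(1/h)\,\|U^kf\|^2_{[0,8j/\xi]}\le Q(f).
$$

Together with (14), this gives $\lambda_j\le C/P(\xi)$.

Suppose that $j\le k$. Put $h=8j/\xi$, and choose $l<k$ with $P(\xi)\le kq_l^2\xi^{2(k-l)}$. Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give

$$
\|U^kf\|_{[0,h]}\le C\bigl(\|U^kf\|_{[h,2h]}+h^{k-l}\|U^lf\|\bigr).
$$

By (14), $P(\xi)\|U^kf\|^2\le CQ(f)$ for all $f\in L^2[0,T]$. This completes the upper bound.

For the lower bound, take $N=\max(j,k)\le kj$ and $\tau=1/(64k\xi)$. Then $2N\tau\le T$, so $\mathcal D_{N,\tau}\subset L^2[0,T]$. For $m\ge k$ we have $\omega_m\le\xi\max(1,m/j)$, and (13) gives

$$
q_m^2\le\xi^{2(m-k)}P(\xi)\max(1,m/j)^{2m}.
$$

Also $32s_m\le\min(1,j/m)/(2\xi)$. By Lemma 2, every unit vector $f\in\mathcal D_{N,\tau}$ satisfies

$$
Q(f)\le\xi^{-2k}P(\xi)\Bigl(1+\sum_{m\ge k}4^{-m}\Bigr),\qquad\|U^kf\|^2\ge(\tau/32)^{2k}.
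$$

Since $N\ge j$, we conclude that $\lambda_j\ge c/P(\xi)$. ∎

Theorem 3 has a simple interpretation. The $j$th mode of the record has frequency about $j/T$, and it becomes more informative as $T$ grows. This improvement stops when the frequency reaches the floor $\Omega_j$. If the floors rise quickly enough, even an infinite record contains only finite information.

### 4.3 Identification

Define

$$
\kappa_j:=\max\Bigl\{1,\ \sup_{m\ge1}q_m^{1/m}\min(1,j/m)\Bigr\}.
$$

This is the least majorant of $\max(1,q_j^{1/j})$ such that $\kappa_j$ is nondecreasing and $\kappa_j/j$ is nonincreasing. Every clock has $\kappa_j=o(j)$.

We next construct an estimator that uses no knowledge of the clock. Let $V_N^\circ$ be the statistic $V_N$ computed from $y-\mathbb Ey$. By scaling,

$$
\mathbb EV_N^\circ(\tau)=\sum_{m\ge0}q_m^2\gamma_m^{(N)}\tau^{2m},
$$

where $\gamma_m^{(N)}:=N^{-1}\sum_i\|U^mf_i\|^2$ for an orthonormal basis of $\mathcal D_{N,1}$. These numbers are known. Lemma 2, with $1/N\ge4^{-m}$ for $m>N$, gives

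$$
(s_m/64)^{2m}\le\gamma_m^{(N)}\tau^{2m}\le(32s_m)^{2m},\qquad m\ge1. \tag{15}
$$

As in Richardson extrapolation, let $h_0,\dots,h_k$ solve the Vandermonde system $\sum_ih_i4^{-im}=\delta_{mk}$ for $0\le m\le k$. Consider the pairs $(N,\tau)$ with

$$
N=2^\nu,\qquad \nu\ge k,\qquad\tau\in\{2^{-1},2^{-2},\dots\},\qquad N^{-1}\le\tau\le N^{-1/(4k)} .
$$

With $A:=2^{14}$, assign to each pair

$$
a:=\frac{\sum_{i=0}^kh_iV_N(2^{-i}\tau)}{\gamma_k^{(N)}\tau^{2k}},\qquad w:=N\tau^{4k},\qquad\varphi:=\Bigl(1-\frac{\log(1+V_N(A\tau))}{\nu^2}\Bigr)_+ .
$$

Here $a$ is a rough estimate of $q_k^2$, and $w$ is its nominal precision. The factor $\varphi$ rejects pairs that are overwhelmed by higher noises. The estimator is

$$
\hat a_J:=\frac{\sum_{\nu\le J}\sum_\tau w\varphi a}{\sum_{\nu\le J}\sum_\tau w\varphi}, \tag{16}
$$

with $0/0:=0$. Each $\hat a_J$ uses finitely many clock readings.

**Theorem 4.** Let $k\ge1$, consider a clock, and let the record be $(y(t))_{t\ge0}$.

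1. If $\sum_j\kappa_j^{-4k}=\infty$, then $\hat a_J\to q_k^2$ almost surely. Thus $q_k$ is recoverable on the class of all such clocks.
2. If $\sum_j\kappa_j^{-4k}<\infty$, then changing finitely many amplitudes $q_m$ with $m\ge k$ gives the record an equivalent law.

*Proof.* We begin with part 2. By (13), $q_m^2\le P(1)\max(1,\omega_m)^{2m}$ for $m\ge k$. Hence $\kappa_j\le C\max(1,\Omega_j)$. Since $\kappa_j\to\infty$, all $\Omega_j$ are positive and $\Omega_j\ge c\kappa_j$. As $P(\xi)\ge q_0^2\xi^{2k}$, Theorem 3 gives

$$
\sup_TI_k(L^2[0,T])\le C\sum_j\kappa_j^{-4k}<\infty .
$$

The same argument applies to every larger $k$. Lemma 1 proves part 2.

The proof of part 1 has four steps. For each $\nu$ there are at most $\nu$ values of $\tau$. The corresponding numbers $\sqrt w$ are at most $1$ and form a geometric progression of ratio $4^{-k}$.

*Step 1: the weights are almost deterministic.* Put $\mu:=\mathbb EV_N(A\tau)$, and let $\bar\varphi$ be $\varphi$ with $V_N(A\tau)$ replaced by $\mu$. The Carbery–Wright inequality [13] states that a nonzero, nonnegative quadratic polynomial $V$ of a Gaussian vector satisfies $\mathbb P(V\le\varepsilon\,\mathbb EV)\le C\sqrt\varepsilon$, with $C$ absolute. Together with Markov's inequality, it gives

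$$
\mathbb P\bigl(|\log(1+V_N(A\tau))-\log(1+\mu)|>\sqrt\nu\bigr)\le Ce^{-\sqrt\nu/2}.
$$

Call a pair *admissible* if $\log(1+\mu)\le2\nu^2$. This is a deterministic property. By the Borel–Cantelli lemma, almost surely all but finitely many pairs satisfy

$$
|\varphi-\bar\varphi|\le\nu^{-3/2},\qquad\text{and}\qquad\varphi=\bar\varphi=0\ \text{ unless the pair is admissible}. \tag{17}
$$

*Step 2: admissible pairs give good estimates.* We claim that admissible pairs with large $\nu$ satisfy

$$
x_m:=32\,s_m\,q_m^{1/m}\le\tfrac12\qquad\text{for all }m\ge1. \tag{18}
$$

If $m\le\nu^2$, then $x_m\le C\nu^22^{-\nu/(4k)}$, which tends to zero. If $m>\nu^2$, then (15) gives $q_m^2(As_m/64)^{2m}\le\mu\le e^{2m}$, so $x_m\le2^{11}e/A<1/2$. This proves the claim.

By (3), Lemma 2 and the assumption on $c_m$, condition (18) implies, for large $N$ and every $\tau'\le\tau$,

$$
Q(f)\le(q_0^2+1)\|f\|^2,\qquad|\mathbb Ey[f]|\le\frac{C2^{-N}}{\sqrt{\tau'}}\|f\|\qquad(f\in\mathcal D_{N,\tau'}). \tag{19}
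$$

Let $a^\circ$ be $a$ computed from $y-\mathbb Ey$. Since $\tau\ge1/N$ and $\gamma_k^{(N)}\ge64^{-2k}$, (19) gives $\mathbb E|a-a^\circ|\le CN^{2k+1}2^{-N}$. This is summable over the pairs. Thus $a-a^\circ\to0$ almost surely along admissible pairs.

The choice of the $h_i$ and (15) give

$$
|\mathbb Ea^\circ-q_k^2|\le C\sum_{m>k}\frac{x_m^{2m}}{\tau^{2k}}\le C\sum_{m>k}m^{2k}x_m^{2(m-k)},
$$

where we used $x_m\le Cm\tau$. Each $x_m$ tends to zero as $\nu\to\infty$. By (18) and dominated convergence, so does the bias. Setting $Z:=\sqrt w\,(a^\circ-\mathbb Ea^\circ)$, we have shown that

$$
a=q_k^2+Z/\sqrt w+o(1)\qquad\text{almost surely along admissible pairs}. \tag{20}
$$

Let $X\in\mathbb R^N$ and $X'\in\mathbb R^{N'}$ be jointly Gaussian and centered, with covariance matrices of bounded operator norm. Then

$$
\operatorname{Cov}(|X|^2,|X'|^2)=2\,\|\mathbb EXX'^{\sf T}\|_{\rm HS}^2\le C\min(N,N').
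$$

By (19), any two admissible pairs with large $\nu,\nu'$ therefore satisfy

$$
|\mathbb EZZ'|\le C2^{-|\nu-\nu'|/2}. \tag{21}
$$

*Step 3: the total weight diverges.* Put $v_\nu:=\sum_\tau w\bar\varphi$ and $M_J:=\sum_{\nu\le J}v_\nu$. Take the largest dyadic $\tau$ with

$$
\tau\le\min\{N^{-1/(4k)},\ (64A\kappa_N)^{-1}\}.
$$

For large $\nu$ it is at least $1/N$, because $\kappa_N=o(N)$. By the definition of $\kappa_N$, condition (18) holds with $A\tau$ in place of $\tau$. Then (19) shows that $\mu$ is bounded, so $\bar\varphi\ge1/2$ for large $\nu$. Consequently,

$$
v_\nu\ge c\min(1,\,2^\nu\kappa_{2^\nu}^{-4k}).
$$

Cauchy's condensation test gives $M_J\to\infty$.

*Step 4: the fluctuations average out.* We discard the finitely many $\nu$ to which Step 2 does not apply. Put $Y_\nu:=\sum_\tau\sqrt w\,\bar\varphi Z$, summed over admissible pairs. Splitting according to whether $w\le v_\nu$ or $w>v_\nu$ shows that $\sum_\tau\sqrt w\,\bar\varphi\le3\sqrt{v_\nu}$. By (21), every finite interval $E$ of indices satisfies

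$$
\mathbb E\Bigl(\sum_{\nu\in E}Y_\nu\Bigr)^2\le C\sum_{\nu\in E}v_\nu,\qquad\text{and hence}\qquad\mathbb E\Bigl(\sum_{\nu\in E}Y_\nu\Bigr)^4\le C\Bigl(\sum_{\nu\in E}v_\nu\Bigr)^2 .
$$

The second bound holds because the fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. Fourth-moment bounds of this form imply the maximal inequality [14, Thm. 10.2]

$$
\mathbb P\Bigl(\max_{J'\le J}\Bigl|\sum_{\nu\le J'}Y_\nu\Bigr|\ge x\Bigr)\le CM_J^2x^{-4}.
$$

Apply it with $x=\varepsilon2^p$ and the last $J$ for which $M_J\le2^{p+1}$. The resulting bounds are summable in $p$. Hence $\sum_{\nu\le J}Y_\nu=o(M_J)$ almost surely.

Finally, the sum of $\nu^{-3/2}(w+\sqrt w\,|Z|)$ over admissible pairs has finite expectation. By (17), replacing $\bar\varphi$ by $\varphi$ changes both $M_J$ and $\sum_{\nu\le J}Y_\nu$ by almost surely bounded amounts. Substituting (20) into (16) now gives

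$$
\hat a_J-q_k^2=\frac{o(M_J)}{M_J+O(1)}\longrightarrow0\qquad\text{almost surely.}
$$

This proves part 1. ∎

Theorem 4 leaves no intermediate case. Either the fixed estimator (16) finds $q_k$ without knowing any other parameter, or no estimator finds it even when all other parameters are known. In particular, stationarization by a difference of finite order is not necessary for consistent estimation.

### 4.4 Examples

*Finitely many measurable noises.* Let $q_m=(m!)^\alpha$ with $0<\alpha<1$. Then $\kappa_j\asymp j^\alpha$, so a continuous record determines $q_k$ exactly when

$$
k\le\frac1{4\alpha}.
$$

For $\alpha=1/4$, the white and random-walk frequency noises can be measured, but the next noise cannot. The number $1/\alpha$ plays the role of the dimension in [10]. The answer is unchanged if we keep $q_m$ when $m$ is a power of two and set all other amplitudes equal to $1$. Thus $\kappa_j$ cannot be replaced by $q_j^{1/j}$ in Theorem 4.

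*A condition on the time error alone.* Suppose that

$$
\log\operatorname{Var}y(t)=O\bigl(t^{4k/(4k-1)}\bigr),\qquad t\to\infty .
$$

Taking $t=m^{1-1/(4k)}$ in (2) gives $q_m^{1/m}=O(m^{1/(4k)})$. Hence $\kappa_j=O(j^{1/(4k)})$, and (16) recovers $q_k$. The exponent cannot be increased, because $q_m=(m!)^\alpha$ gives $\log\operatorname{Var}y(t)=O(t^{1/(1-\alpha)})$. For random-walk frequency noise, the critical growth of the variance is therefore $\exp(Ct^{4/3})$.

*The cost of stationarization at finite order.* Consider a clock of order $n>k$ with $q_0=\dots=q_{n-1}=1$. Then $\omega_m\in[1/2,1]$ for $k\le m<n$. Theorem 3 gives

$$
I_k(L^2[0,T])\asymp T,\qquad T\ge1,
$$

uniformly in $n$. Now let $\mathcal V$ be spanned by all differences of order at least $n$ inside $[0,T]$, with arbitrary sampling periods. Its elements are orthogonal to the polynomials of degree less than $n-1$. By (12) and Theorem 3, $\lambda_j(\mathcal V)\le C(T/\max(j,n))^{2k}$. Therefore

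$$
I_k(\mathcal V)\le CT^{4k}n^{1-4k},
$$

with $C$ depending only on $k$. For $T=\sqrt n$, the information in the record tends to infinity with $n$, while the information in its stationarized part tends to zero.

## 5. Concluding Remarks

For the clocks of Definition 1, we have found three limits on noise measurement. At a fixed sampling period, the higher-order Allan variance breaks down at $\tau R=\log3$. If $q_m^{1/m}$ converges, identification by any method breaks down at $\tau R=\pi$. With continuous observation, $q_k$ can be recovered exactly when $\sum_j\kappa_j^{-4k}$ diverges.

The critical periods $\tau R=\log3$ and $\tau R=\pi$ are not treated here. Theorem 2 also leaves open the sequences for which $\pi/\tau$ lies between the lower and upper limits of $q_m^{1/m}$. The estimator (16) was designed to reach the exact boundary of consistency, and we do not claim that it is efficient. It remains to determine the best finite-sample accuracy when all other amplitudes are unknown.
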